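\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smax}{\sigma_{\max}}

\title{A Short Proof of the Implicit Bias of\\
Distributed Gradient Descent with Local Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Local Gradient Descent (Local-GD), compute nodes take several gradient steps on their own data and then average their models. Zhu, Vardhan and Mazumdar showed that, for linearly separable data and a learning rate of order $1/L$, where $L$ is the number of local steps, the averaged model follows the global max-margin direction with a bounded residual. We give a short, self-contained proof of this theorem. It rests on one inequality: a gradient step barely increases the distance between an arbitrary model and a model with large margins, even when the loss is not convex. Local-GD therefore stays within bounded distance of approximate solutions of the centralized gradient flow, and the theorem follows by writing down two such solutions. The argument needs no descent lemma and no bound on the client drift of the iterates. It also works for every $L$ with the learning rate of centralized gradient descent, and extends to Local-SGD and to logistic regression with any constant learning rate.
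\end{abstract}

\section{Introduction}

When training data are spread over many machines, exchanging models often costs more than computing gradients. Local-GD, also called federated averaging \citep{mcmahan2017}, saves communication by letting each machine work alone for a while. Given $M$ compute nodes with local losses $f_1,\dots,f_M$, it aims to minimize
\[
f(w)=\frac1M\sum_{i=1}^M f_i(w),\qquad w\in\R^d .
\]
In round $k$, every node takes $L$ gradient steps from the \emph{global model} $w_0^k$, and the results are averaged (Algorithm~\ref{alg}).

For linear classification of separable data, the loss tends to zero along many directions. \citet[Theorem~2]{zhu2024} identified the one that Local-GD selects. For a learning rate $\eta=O(1/L)$, they showed that all margins diverge, that $w_0^k=\log(Lk)\hat w+O(1)$ where $\hat w$ is the global max-margin solution, and that the loss is $O(1/(Lk))$. The conclusion does not depend on how the data are divided, yet the proof follows every local model through every step. This suggests a question:
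\begin{center}
\emph{Q: Can we find the implicit bias of Local-GD without tracking its local models?}
\end{center}

\textbf{Contributions.} We show that we can, using two lemmas. Lemma~\ref{lem:step} says that a gradient step is almost nonexpansive on any pair of points \emph{one} of which has large margins. This property survives composition and averaging. Lemma~\ref{lem:compare} deduces that Local-GD stays within bounded distance of any curve that has loss $O(1/t)$ and approximately solves the gradient flow of the exponential loss. Taking the curve to be the flow itself gives the margins and the loss. Taking it to be $\log(t)\hat w+\tilde w$, for a suitable offset $\tilde w$, gives the residual. The full proof is in Appendix~\ref{app:main} and uses no earlier result on implicit bias.

We keep all the generality of the original theorem, including nonconvex losses and arbitrary initialization, and we relax its learning rate condition to $\eta\le 2/(\beta\smax^2)$. The bounded residual requires a nondegeneracy condition, valid for almost every dataset, which \citet{zhu2024} use in their proof but omit from their statement. We show that the residual is unbounded whenever this condition fails. Divergence of the margins, convergence in direction and the rate of the loss are proved for all separable datasets.

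\textbf{Comparisons.} The only earlier proof of the theorem that we know is the original one, which follows \citet{soudry2018} and \citet{nacson2019}. Its first stage bounds the client drift by a discrete Gr\"onwall inequality, derives a descent inequality, and shows that the updates are square summable. Its second stage builds a harmonic-sum correction for each node and local step, and bounds the remaining residual through an inner-product estimate. That estimate is adapted from \citet[Lemma~6]{nacson2019}, with the proof omitted. We need none of these steps. The only round that we expand starts on the comparison curve, where the gradients are known in advance to be small. Since Lemma~\ref{lem:step} asks nothing of the actual iterate, there is no first stage.

\textbf{Practical Implications.} The learning rate need not shrink as local steps are added for Local-GD to reach the centralized direction. To obtain a learning rate independent of $L$, \citet[Section~4]{zhu2024} solve weakly regularized local problems exactly and change the aggregation rule. For each finite $L$, the unmodified algorithm suffices.

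\subsection{Related Work}

\textbf{Convergence of Local-GD.} General analyses for heterogeneous data take $\eta=O(1/L)$ \citep{koloskova2020}. For separable logistic regression, \citet{crawshaw2025a} analyze a two-stage learning rate, and \citet{crawshaw2025b} bound the loss for every constant learning rate. The latter work carries the distance to a fixed comparator through local steps and averaging, and leaves open the implicit bias for large $\eta$ or $L$. Its constants are explicit in $\eta L$, whereas ours are not.

\textbf{Implicit Bias.} The curve $\log(t)\hat w+\tilde w$, the idea of bounding the distance to it, and the $\log\log t$ correction for degenerate data are due to \citet{soudry2018}. Their method was extended to SGD by \citet{nacson2019} and to continual learning by \citet{jung2025}. The differential inequalities that we use for the exponential loss are standard; see \citet{gunasekar2018} and \citet{ji2021} for discrete versions. \citet{wu2023} treat centralized logistic regression with any constant learning rate, for nondegenerate data spanned by their support vectors. They also locate the iterates first and deduce the loss afterwards, by splitting the space along $\hat w$ and its orthogonal complement.

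\textbf{Nonexpansive Maps.} A short enough gradient step on a smooth convex function is nonexpansive \citep{baillon1977}, a fact central to the stability analysis of \citet{hardt2016}. Comparing orbits of nonexpansive systems with approximate orbits is also classical \citep{alvarez2009,peypouquet2010}. \citet{benhaim2026} use nonexpansiveness to compare gradient descent with gradient flow for a cross-entropy model. Our contribution is to apply this principle to the implicit bias of Local-GD, together with Lemma~\ref{lem:step}, which makes it available without convexity.

\begin{algorithm}[htbp]
\caption{\textsc{Local-GD}.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} initial model $w_0^0$, learning rate $\eta$, number of local steps $L$.
\For{$k=0,1,2,\dots$}
\State Each node $i$ applies the map $G_i(w)=w-\eta\nabla f_i(w)$ to $w_0^k$ a total of $L$ times.
\State Set $w_0^{k+1}=T(w_0^k)$, where $T(w)=\frac1M\sum_{i=1}^M G_i^L(w)$.
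\EndFor
\end{algorithmic}
\end{algorithm}

\section{Motivating Observation for Convex Losses}

Suppose for a moment that every $f_i$ is convex and $\lambda$-smooth, and that $\eta\le2/\lambda$. Then each $G_i$ is nonexpansive, and so is the round map $T$, whatever the value of $L$. For \emph{any} sequence $u_0,u_1,\dots$, the triangle inequality gives
\[
\|w_0^{k+1}-u_{k+1}\|\le\|w_0^k-u_k\|+\|T(u_k)-u_{k+1}\| .
\]
To prove $w_0^k=u_k+O(1)$, it is thus enough to check that the last term is summable. This check does not involve the iterates.

The natural guess for $u_k$ has margins at least $\log k-O(1)$. Near such a point, the exponential loss has gradient and Hessian of size $O(1/k)$. So $L$ local steps followed by averaging agree with one centralized step up to $O(1/k^2)$, which is summable. The proof in Appendix~\ref{app:main} makes this precise and removes the convexity assumption.

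\section{Implicit Bias of Local-GD for Classification}

\subsection{Setting}

The $N$ samples are indexed by $S=S_1\sqcup\dots\sqcup S_M$, and node $i$ holds $S_i$. We write $x_s\in\R^d$ for the feature vector of sample $s$ multiplied by its label, and call $x_s^Tw$ a \emph{margin} of $w$. The local losses are
\[
f_i(w)=\sum_{s\in S_i}g(x_s^Tw).
\]
Let $a=-g'$, and let $\smax$ be the largest singular value of the matrix with rows $x_s^T$. Our assumptions are those of \citet{zhu2024}.

\begin{assumption}\label{as:sep}
Some $w\in\R^d$ satisfies $x_s^Tw>0$ for all $s\in S$.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss $g$ is positive, differentiable, and tends to $0$ at $+\infty$. The function $a=-g'$ is positive and $\beta$-Lipschitz, and $\liminf_{z\to-\infty}a(z)>0$.
\end{assumption}

\begin{assumption}\label{as:tail}
For some $\mu\in(0,1]$ and all large $z$, we have $|a(z)-e^{-z}|\le e^{-(1+\mu)z}$.
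\end{assumption}

Positivity of $a$ is the meaning of ``monotonically decreasing'' spelled out by \citet{soudry2018} and used in the original proof. If $a(0)=0$ were allowed, the origin would be a fixed point. A tail bound with two exponents $\mu_\pm$ gives Assumption~\ref{as:tail} with $\mu=\min(\mu_+,\mu_-,1)$.

The max-margin solution, the maximum margin and the set of support vectors are
\[
\hat w=\arg\min\{\|w\|: x_s^Tw\ge1\ \ \forall s\in S\},\qquad
\gamma=1/\|\hat w\|,\qquad V=\{s:x_s^T\hat w=1\}.
\]
We call the dataset \emph{nondegenerate} if
\begin{equation}\label{eq:nd}
\hat w=\sum_{s\in V}\alpha_sx_s\quad\text{for some coefficients }\alpha_s>0 .
\end{equation}
This is the condition used at the start of \citet[Appendix~C.2]{zhu2024}. We measure time by
\[
h=\eta L/M,\qquad \tau_k=1+hk .
\]
Fix any number $H\ge\eta L$. Unless we say otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the local datasets, $g$, $w_0^0$ and $H$. In particular they depend on $\eta$ and $L$ only through $H$.

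\subsection{Loss Convergence and Implicit Bias}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:sep}--\ref{as:tail} hold and let $0<\eta\le 2/(\beta\smax^2)$. For every $L\ge1$ and every initial model, Local-GD satisfies the following.
\begin{itemize}
\item \textbf{Claim 1.} For all $s\in S$, we have $x_s^Tw_0^k\ge\log\tau_k-O(1)\to\infty$.
\item \textbf{Claim 2.} The direction $w_0^k/\|w_0^k\|$ converges to $\hat w/\|\hat w\|$. If the dataset is nondegenerate, then
\[
w_0^k=\log(\tau_k)\,\hat w+O(1)
\qquad\text{and}\qquad
\left\|\frac{w_0^k}{\|w_0^k\|}-\frac{\hat w}{\|\hat w\|}\right\|
=O\!\left(\frac1{\log\tau_k}\right).
\]
\item \textbf{Claim 3.} The loss satisfies $f(w_0^k)=\Theta(1/\tau_k)$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} contains the proof. We now relate the statement to Theorem~2 of \citet{zhu2024}.

\textbf{Impact of local steps.} For $k\ge1$ we have $\eta/M\le\tau_k/(Lk)\le1+\eta/M$. So $\tau_k$ may be replaced by $Lk$ if the constants may also depend on $\eta$. This gives the original form: $\rho^k=w_0^k-\log(Lk)\hat w$ is bounded, the directional error is $O(1/\log(Lk))$, and the loss is $O(1/(Lk))$. In the original range of learning rates we can take $H=1/(2\beta\smax^2)$, so for a given $\eta$ these constants are uniform over all admissible $L$. The dependence on $\eta$ is unavoidable. If $\eta=c/L$, then $\tau_k$ does not depend on $L$, and by Claim~3 neither does the order of the loss.

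\textbf{Learning rate.} The original condition is
\begin{equation}\label{eq:old}
\eta<\min\left(\frac1{2L\beta\smax^2},\ \frac{\gamma^2}{4L\beta\smax^3(\gamma+\smax)}\right).
\end{equation}
It implies ours, which is the threshold of \citet{soudry2018} for centralized gradient descent. Under \eqref{eq:old} the loss also decreases in every round. Our proof does not use this fact, but we verify it in Appendix~\ref{app:mono} for completeness.

\textbf{Nondegeneracy.} The next proposition, proved in Appendix~\ref{app:nd}, shows that nothing is lost by assuming \eqref{eq:nd} for the bounded residual. Part (i) is known from \citet{soudry2018}.

\begin{proposition}\label{prop:nd}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] Lebesgue-almost every separable dataset is nondegenerate.
\item[(ii)] If $w_0^k-\log(\tau_k)\hat w$ is bounded, then the dataset is nondegenerate.
\item[(iii)] For the two samples $x_1=(1,0)$ and $x_2=(1,1)$, the directional error has exact order $\log\log k/\log k$ as $k\to\infty$.
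\end{enumerate}
\end{proposition}

\subsection{Extension to Local-SGD}

In Local-SGD without replacement, each node makes $n$ passes over its data per round. Each pass partitions $S_i$ into mini-batches, for a total of $L$ steps per round. The step on a mini-batch $B$ is
\begin{equation}\label{eq:GB}
G_B(w)=w+\eta\sum_{s\in B}a(x_s^Tw)\,x_s .
\end{equation}

\begin{theorem}\label{thm:sgd}
Theorem~\ref{thm:main} holds for Local-SGD with $h=\eta n/M$, for every choice of the mini-batches.
\end{theorem}

This covers the extension in \citet[Section~3.3]{zhu2024}. See Appendix~\ref{app:ext} for the proof.

\section{Implicit Bias for the Logistic Loss with Any Learning Rate}

The condition $\eta\le2/(\beta\smax^2)$ enters the proof in a single inequality, and the logistic loss satisfies that inequality without it.

\begin{theorem}\label{thm:logistic}
For $g(z)=\log(1+e^{-z})$, Theorems~\ref{thm:main} and~\ref{thm:sgd} hold for every $\eta>0$.
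\end{theorem}

The proof is in Appendix~\ref{app:ext}. This answers the question of \citet{crawshaw2025b} for fixed $\eta$ and $L$ as $k\to\infty$. It does not address their accelerated regime, in which $\eta L$ grows with the number of rounds.

\section{Conclusions}

Local steps and averaging almost never increase the distance to a model with large margins by more than a negligible amount, and Lemma~\ref{lem:step} bounds that amount in every case. As a result, Local-GD stays within bounded distance of the centralized gradient flow on every separable dataset, and inherits its implicit bias and its rates. Determining how this distance grows with $\eta L$ remains open.

\begin{thebibliography}{99}
\small

\bibitem[Alvarez and Peypouquet(2009)]{alvarez2009}
F.~Alvarez and J.~Peypouquet. Asymptotic almost-equivalence of abstract evolution systems. arXiv:0904.2157, 2009.

\bibitem[Baillon and Haddad(1977)]{baillon1977}
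J.-B.~Baillon and G.~Haddad. Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones. \emph{Israel Journal of Mathematics}, 26, 1977.

\bibitem[Benhaim et~al.(2026)]{benhaim2026}
A.~Benhaim, F.~Bach, and F.~Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

\bibitem[Crawshaw et~al.(2025a)]{crawshaw2025a}
M.~Crawshaw, B.~Woodworth, and M.~Liu. Local steps speed up Local GD for heterogeneous distributed logistic regression. In \emph{ICLR}, 2025. arXiv:2501.13790.

\bibitem[Crawshaw et~al.(2025b)]{crawshaw2025b}
M.~Crawshaw, B.~Woodworth, and M.~Liu. Constant stepsize Local GD for logistic regression: Acceleration by instability. In \emph{ICML}, 2025. arXiv:2506.13974.

\bibitem[Gunasekar et~al.(2018)]{gunasekar2018}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

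\bibitem[Hardt et~al.(2016)]{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem[Ji and Telgarsky(2021)]{ji2021}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Jung et~al.(2025)]{jung2025}
H.~Jung, H.~Cho, and C.~Yun. Convergence and implicit bias of gradient descent on continual linear classification. In \emph{ICLR}, 2025. arXiv:2504.12712.

\bibitem[Koloskova et~al.(2020)]{koloskova2020}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

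\bibitem[Nacson et~al.(2019)]{nacson2019}
M.~S.~Nacson, N.~Srebro, and D.~Soudry. Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate. In \emph{AISTATS}, 2019. arXiv:1806.01796.

\bibitem[Peypouquet and Sorin(2010)]{peypouquet2010}
J.~Peypouquet and S.~Sorin. Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time. \emph{Journal of Convex Analysis}, 17:1113--1163, 2010.

\bibitem[Soudry et~al.(2018)]{soudry2018}
D.~Soudry, E.~Hoffer, M.~S.~Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19:1--57, 2018.

\bibitem[Wu et~al.(2023)]{wu2023}
J.~Wu, V.~Braverman, and J.~D.~Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. In \emph{NeurIPS}, 2023. arXiv:2305.11788.

\bibitem[Zhu et~al.(2024)]{zhu2024}
H.~Zhu, H.~Vardhan, and A.~Mazumdar. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

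\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the exponential losses $E_i(w)=\sum_{s\in S_i}e^{-x_s^Tw}$ and $E=\sum_iE_i$. In the notation \eqref{eq:GB}, the local step is $G_i=G_{S_i}$.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:step}
There are constants $m_0$ and $C$ with the following property. If all margins of $v$ are at least $m\ge m_0$, then for every $w\in\R^d$ and $B\subseteq S$,
\[
\|G_B(w)-G_B(v)\|^2\le\|w-v\|^2+C\eta|B|\,e^{-(1+\mu)m}.
\]
\end{lemma}

\begin{proof}
Put $\delta_s=x_s^T(w-v)$ and $b_s=a(x_s^Tw)-a(x_s^Tv)$. Since $a$ is $\beta$-Lipschitz and $\eta\beta\smax^2\le2$,
\begin{equation}\label{eq:slope}
\eta\smax^2|b_s|\le2|\delta_s| .
\end{equation}
Expanding the square and then using \eqref{eq:slope},
\[
\|G_B(w)-G_B(v)\|^2-\|w-v\|^2
\le\sum_{s\in B}\bigl(2\eta b_s\delta_s+\eta^2\smax^2b_s^2\bigr)
\le4\eta\sum_{s\in B}\max(b_s\delta_s,0).
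\]
For convex $g$, every $b_s\delta_s\le0$ and we are done. In general it suffices to show that
\begin{equation}\label{eq:scalar}
(a(z)-a(y))(z-y)\le4e^4e^{-(1+\mu)y}\qquad\text{for all }z\in\R,\ y\ge m_0 .
\end{equation}
Choose $z_0$ so that $|a(z)-e^{-z}|\le e^{-(1+\mu)z}\le\frac12e^{-z}$ for $z\ge z_0$. By Assumption~\ref{as:loss}, $c=\inf_{z\le z_0}a(z)$ is positive. Choose $m_0\ge z_0+2$ so that $a(y)\le c$ for $y\ge m_0$.

If $|z-y|>2$, the left side of \eqref{eq:scalar} is nonpositive. For $z<z_0$, this is because $a(z)\ge c\ge a(y)$. For $z\ge z_0$, it is because $\frac12e^{-r}\le a(r)\le\frac32e^{-r}$ at $r=y,z$, and $e^2>3$.

If $|z-y|\le2$, replace $a(z)$ and $a(y)$ by $e^{-z}$ and $e^{-y}$. This makes the left side nonpositive and changes it by at most $4e^{-(1+\mu)(y-2)}\le4e^4e^{-(1+\mu)y}$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $u:[1,\infty)\to\R^d$ be a $C^1$ curve such that, for some $\nu\in(0,\mu]$,
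\begin{equation}\label{eq:curve}
E(u(t))=O(1/t),\qquad \dot u(t)=-\nabla E(u(t))+O(t^{-1-\nu}).
\end{equation}
Then $w_0^k=u(\tau_k)+O(1)$, where the constant may also depend on the curve.
\end{lemma}

\begin{proof}
Let $t\ge t_0$, where $t_0\ge1$ is a sufficiently large constant. On the unit ball around $u(t)$ we have $E=O(1/t)$. So on this ball all margins are at least $\log t-O(1)\ge m_0$, and by Assumption~\ref{as:tail},
\begin{equation}\label{eq:ball}
\nabla E_i=O(1/t),\qquad\nabla^2E_i=O(1/t),\qquad\nabla f_i=\nabla E_i+O(t^{-1-\mu}).
\end{equation}

Start a round at $u(t)$. A local step from a point of the ball has length $O(\eta/t)$, and $\eta L\le H$. By induction on $l$, the points $G_i^l(u(t))$ with $l\le L$ therefore lie within $O(1/t)$ of $u(t)$, and in particular inside the ball. The same holds for $u(t')$ with $t\le t'\le t+h$, since $\dot u(t')=O(1/t)$ and $h\le H$. By \eqref{eq:ball} and $\nu\le\mu\le1$, every gradient that node $i$ uses in this round equals $\nabla E_i(u(t))+O(t^{-1-\nu})$. Likewise $\dot u(t')=-\nabla E(u(t))+O(t^{-1-\nu})$. Thus both $T(u(t))$ and $u(t+h)$ equal $u(t)-h\nabla E(u(t))+O(ht^{-1-\nu})$, and
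\begin{equation}\label{eq:consistent}
\|T(u(t))-u(t+h)\|=O(ht^{-1-\nu}).
\end{equation}

Now let $w$ be arbitrary. Apply Lemma~\ref{lem:step} to the pairs $G_i^l(w)$, $G_i^l(u(t))$ for $l=0,\dots,L-1$, and average over $i$ using the convexity of $\|\cdot\|^2$. Uniformly in $w$, this gives
\begin{equation}\label{eq:stable}
\|T(w)-T(u(t))\|^2\le\|w-u(t)\|^2+O(ht^{-1-\nu}).
\end{equation}

Set $t_k=t_0+hk$ and $D_k=\max(1,\|w_0^k-u(t_k)\|)$. Since $\sqrt{D^2+\epsilon}\le D+\epsilon$ for $D\ge1$ and $\epsilon\ge0$, the bounds \eqref{eq:consistent} and \eqref{eq:stable} yield
\[
D_{k+1}\le D_k+O(ht_k^{-1-\nu})\qquad\text{for all }k\ge0 .
\]
As $\sum_{k\ge0}ht_k^{-1-\nu}\le h+\int_1^\infty t^{-1-\nu}\,dt\le H+1/\nu$, we get $D_k=O(1)$. Finally, $u(t_k)-u(\tau_k)=O(1)$, because $t_k-\tau_k=t_0-1$ and $\dot u$ is bounded.
\end{proof}

\subsection{Proof of Claims 1 and 3}

For any coefficients $c_s\ge0$,
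\begin{equation}\label{eq:cone}
\gamma\sum_sc_s\le\Bigl\|\sum_sc_sx_s\Bigr\|\le\smax\sum_sc_s .
\end{equation}
The lower bound follows by taking the inner product with the unit vector $\gamma\hat w$, and the upper bound from $\|x_s\|\le\smax$. In particular, $\gamma E\le\|\nabla E\|\le\smax E$.

Let $u$ be the gradient flow $\dot u=-\nabla E(u)$ with $u(0)=0$. It exists for all $t\ge0$, since $E(u)$ decreases and so $\|\dot u\|\le\smax N$. Along the flow,
\[
\frac{d}{dt}\,\frac1{E(u)}=\frac{\|\nabla E(u)\|^2}{E(u)^2}\in[\gamma^2,\smax^2],
\]
so $E(u(t))=\Theta(1/t)$ for $t\ge1$. Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:flow}
w_0^k=u(\tau_k)+O(1),\qquad\text{and hence}\qquad E(w_0^k)=\Theta(1/\tau_k).
\end{equation}
Claim~1 follows from $x_s^Tw\ge-\log E(w)$. In particular, all margins of all $w_0^k$ lie in a fixed half-line $[-C,\infty)$. The function $e^zg(z)$ is continuous and positive, and integrating Assumption~\ref{as:tail} shows that it tends to $1$ at $+\infty$. It is therefore $\Theta(1)$ on this half-line. Thus $f(w_0^k)=\Theta(E(w_0^k))$, which is Claim~3. \qed

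\subsection{Proof of Claim 2}

\emph{All separable datasets.} Along the same flow, $-\frac{d}{dt}\log E(u)=\|\nabla E(u)\|^2/E(u)\ge\gamma\|\dot u\|$. Integrating gives $\min_sx_s^Tu\ge-\log E(u)\ge\gamma\|u\|-\log N$. By \eqref{eq:flow},
\[
\min_sx_s^Tw_0^k\ge\gamma\|w_0^k\|-O(1).
\]
Since $\|w_0^k\|\to\infty$, every limit point of $w_0^k/\|w_0^k\|$ is a unit vector with all margins at least $\gamma$. By uniqueness of $\hat w$, the only such vector is $\gamma\hat w$.

\emph{Nondegenerate datasets.} With $\alpha_s>0$ from \eqref{eq:nd}, consider $\sum_{s\in V}(e^{-x_s^Tw}+\alpha_sx_s^Tw)$. Each summand is bounded below and tends to infinity as $|x_s^Tw|\to\infty$. So the sum has a minimizer $\tilde w$ on the span of the support vectors. Its gradient lies in that span and therefore vanishes at $\tilde w$, that is,
\[
\sum_{s\in V}e^{-x_s^T\tilde w}x_s=\hat w .
\]
Let $v(t)=\log(t)\hat w+\tilde w$, and choose $\theta>1$ with $x_s^T\hat w\ge\theta$ for all $s\notin V$. Since $e^{-x_s^Tv(t)}=t^{-x_s^T\hat w}e^{-x_s^T\tilde w}$,
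\[
E(v(t))=O(1/t),\qquad-\nabla E(v(t))=\frac{\hat w}{t}+O(t^{-\theta})=\dot v(t)+O(t^{-\theta}).
\]
Lemma~\ref{lem:compare}, with $\nu=\min(\mu,\theta-1)$, gives $w_0^k=\log(\tau_k)\hat w+O(1)$. For the directional rate, use the inequality $\bigl\|p/\|p\|-q/\|q\|\bigr\|\le2\|p-q\|/\|q\|$ for nonzero vectors, with $p=w_0^k$ and $q=\log(\tau_k)\hat w$. Taking $q=\log(Lk)\hat w$ instead gives the original form of the rate. \qed

\medskip
This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Extensions and Complements}

\subsection{Proofs of Theorems~\ref{thm:sgd} and~\ref{thm:logistic}}\label{app:ext}

For Theorem~\ref{thm:sgd}, only Lemma~\ref{lem:compare} needs checking. Let the round started at $u(t_k)$ use the same mini-batches as round $k$ of the algorithm. Lemma~\ref{lem:step} and the estimates \eqref{eq:ball} hold for sums over any subset of $S$. Each sample is used exactly $n$ times in the round. So the leading term of the averaged update is $-(\eta n/M)\nabla E(u(t_k))$, and the errors in \eqref{eq:consistent} and \eqref{eq:stable} are $O((\eta n/M)\,t_k^{-1-\nu})$. Since $n\le L$, we still have $h\le H$, and the rest is unchanged. \qed

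For Theorem~\ref{thm:logistic}, note that $\eta\le2/(\beta\smax^2)$ was used only for \eqref{eq:slope}. With $a(z)=1/(1+e^z)$ and $y>0$,
\[
|a(z)-a(y)|\le\frac2y\,|z-y|\qquad\text{for all }z\in\R .
\]
For $z\ge y/2$, this holds because $|a'|\le e^{-y/2}\le2/y$ on $[y/2,\infty)$. For $z<y/2$, it holds because $0<a<1$. Hence \eqref{eq:slope} is valid once we increase $m_0$ to at least $H\smax^2\ge\eta\smax^2$. \qed

\subsection{Proof of Proposition~\ref{prop:nd}}\label{app:nd}

(i) By the KKT conditions, $\hat w$ is a nonnegative combination of support vectors. By Carath\'eodory's theorem for cones, it is a strictly positive combination of a linearly independent subfamily, indexed by some $J\subseteq V$. If $X_J$ has these vectors as rows, then $\hat w$ equals $w_J:=X_J^T(X_JX_J^T)^{-1}\mathbf 1$. For a degenerate dataset $J\ne V$, so $x_s^Tw_J=1$ for some $s\notin J$. Given $J$, $s$ and $X_J$, this confines $x_s$ to a hyperplane. Fubini's theorem and a finite union over $(J,s)$ show that degenerate datasets form a null set.

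(ii) Let $u$ be the flow in \eqref{eq:flow}. Since $\dot u$ is bounded, the hypothesis gives $u(t)=\log(t)\hat w+O(1)$ for $t\ge1$. Also,
\[
u(t)=\sum_sA_s(t)\,x_s,\qquad A_s(t)=\int_0^te^{-x_s^Tu(r)}\,dr .
\]
As $t\to\infty$, it follows that $A_s(t)=\Theta(\log t)$ for $s\in V$ and $A_s(t)=O(1)$ for $s\notin V$. Dividing by $\log t$ and passing to a convergent subsequence gives \eqref{eq:nd}.

(iii) Here $\hat w=(1,0)$. The flow $u=(p,q)$ satisfies $\dot q=e^{-p-q}$ and $\dot p=(e^q+1)\dot q$, so $q\ge0$ and $p=e^q+q-1$. From $E(u)=e^{-p}(1+e^{-q})=\Theta(1/t)$ we get $p=\log t+O(1)$, and then $q=\log\log t+o(1)$. By \eqref{eq:flow}, $w_0^k=(\log\tau_k,\ \log\log\tau_k)+O(1)$ as $k\to\infty$, which gives the stated order. \qed

\subsection{Monotonicity of the Loss for Small Learning Rates}\label{app:mono}

This is the usual descent argument for a gradient with small relative error. Condition \eqref{eq:old} implies $\kappa:=\eta L\beta\smax^2\le\gamma/(4\smax)\le1/4$. Both $\nabla f_i$ and $\nabla f$ are $\beta\smax^2$-Lipschitz, so a local step changes $\nabla f_i$ by at most $\kappa/L$ times its norm. For $l\le L$, induction gives
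\[
\|\nabla f_i(G_i^l(w))-\nabla f_i(w)\|
\le\bigl((1+\kappa/L)^l-1\bigr)\|\nabla f_i(w)\|\le2\kappa\|\nabla f_i(w)\| .
\]
By \eqref{eq:cone}, $\frac1M\sum_i\|\nabla f_i(w)\|\le(\smax/\gamma)\|\nabla f(w)\|$. Hence $T(w)=w-\eta Lp$ for a vector $p$ with $\|p-\nabla f(w)\|\le\frac12\|\nabla f(w)\|$. By smoothness and $\kappa\le1$,
\begin{align*}
f(T(w))-f(w)&\le-\eta L\,p^T\nabla f(w)+\frac{\eta L}2\|p\|^2\\
&=\frac{\eta L}2\bigl(\|p-\nabla f(w)\|^2-\|\nabla f(w)\|^2\bigr)
\le-\frac{3\eta L}8\|\nabla f(w)\|^2 .
\end{align*}
The right side is negative by \eqref{eq:cone} and $a>0$. \qed

\end{document}
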